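# Mutual Information Surprise by Counting Repeats: Rethinking the Proof of the Test Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zeng, Liu and Ding monitor an autonomous system by checking whether the change in its estimated mutual information stays inside an explicit band. Their derivation of the band combines a formula for the mean, a sensitivity analysis of three coupled entropies, and McDiarmid's inequality. We give a shorter proof with the same center, radius and confidence level. Their undersampling hypothesis is informal. In the form in which their proof uses it, the theorem follows in three lines, because an estimate based on $k$ observations never exceeds $\log k$. When the hypothesis holds only approximately, counting repeated values and applying Markov's inequality is enough, even under adaptive sampling. An example shows that our quantitative hypothesis cannot be relaxed by more than a constant factor.

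## 1 Introduction

In August 2025, Wang, Zeng, Liu and Ding [1] proposed that a machine should be surprised when its learning departs from the expected course. They consider a system that produces input-output pairs $(\mathbf x_1,\mathbf y_1),(\mathbf x_2,\mathbf y_2),\dots$ and track the maximum likelihood estimate $\hat I_k$ of mutual information from the first $k$ pairs. When $m$ new observations join $n$ old ones, the *Mutual Information Surprise* is $\mathrm{MIS}=\hat I_{n+m}-\hat I_n$. Their main theorem says that an undersampled system satisfies

$$
\mathrm{MIS}\in\bigl(\log(m+n)-\log n\bigr)\pm\frac{\sqrt{2m\log\frac2\rho}\,\log(m+n)}{m+n}\tag{1}
$$

with probability at least $1-\rho$. Leaving this band triggers their reaction policy.

Why should the band hold? Its shape suggests concentration of measure, and that is the route taken in [1], the only earlier proof we know. There is a more elementary reason. The estimate $\hat I_k$ has the ceiling $\log k$, and it stays on that ceiling until an input or an output is repeated. An undersampled system seldom repeats itself. In this paper we turn that observation into a proof of (1).

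Section 2 reviews the existing argument and the earlier ideas we use. Section 3 makes the hypothesis precise and states the theorem. Section 4 examines the hypothesis in three scenarios, and Section 5 concludes. The proofs are in the Appendix.

## 2 Current Proof Techniques and Their Limitations

We first fix notation. The alphabets $\mathcal X,\mathcal Y$ are finite, $m,n\ge1$, and $N=n+m$. Logarithms are natural, with $0\log0=0$. We write $\hat H_k$ for the entropy of the empirical distribution of the first $k$ observations, so that

$$
\hat I_k=\hat H_k(\mathbf x)+\hat H_k(\mathbf y)-\hat H_k(\mathbf x,\mathbf y).
$$

The history of the first $k$ observations is denoted by $\mathcal F_k$.

### The Family of Bounded-Difference Arguments

Antos and Kontoyiannis [2], and later Paninski [3], control the empirical entropy by bounding the effect of replacing one observation. They then apply McDiarmid's inequality [4]. It states that if a function $F$ of $m$ independent variables changes by at most $d$ when any one variable is replaced, then

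$$
P\bigl(|F-\mathbb EF|>\epsilon\bigr)\le2e^{-2\epsilon^2/(md^2)}.\tag{2}
$$

The proof in [1] belongs to this family. It maximizes the change in a single entropy, and then compares the signs of three entropy changes to obtain $d=2\log N/N$ [1, Lemma 2]. That constant is too small in general. The worst-case sensitivity of empirical mutual information, computed by Zhang et al. [5], is slightly larger (see Scenario 3).

### The Family of Coincidence Counts

A second tradition, going back to Ma [6], reads entropy from the repeats in a sample. The ceiling $\hat H_k\le\log k$ is classical [3]. Hernández, Roman and Nemenman [7, Eq. (33)] write the gap below this ceiling as a sum over coincidences, weighted by successive differences of $j\log j$. The same differences appear in streaming entropy estimation [8, 9]. Our Lemma 1 applies this bookkeeping to mutual information.

### Reflection

Bounded differences control fluctuations about a mean that could lie anywhere. But the center of (1) is obtained by placing the mean at the ceiling, and a random variable whose mean is near its ceiling has little room to fluctuate. The hypothesis that locates the band can therefore also supply its width.

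## 3 The Test Bound by Counting Repeats

### 3.1 An Alternative View of the Estimator

**Definition 1.** The *shortfall* after $k$ observations is $D_k=k(\log k-\hat I_k)$, with $D_0=0$. The *repeat count* of the $k$th observation is

$$
r_k=\#\{i<k:\ \mathbf x_i=\mathbf x_k\ \text{ or }\ \mathbf y_i=\mathbf y_k\}.
$$

Substituting $\hat I_k=\log k-D_k/k$ gives

$$
N\Bigl(\mathrm{MIS}-\log\frac Nn\Bigr)=U-V,\qquad U=\frac mnD_n,\qquad V=D_N-D_n.\tag{3}
$$

We will see that $U$ and $V$ are nonnegative and grow only through repeats.

### 3.2 Bounding MIS

The theorem in [1] concerns a *well-regulated* system, meaning one whose true mutual information is constant. Its other hypotheses are informal: $\hat I_n\approx\mathbb E\hat I_n$, $n\ll|\mathcal X|,|\mathcal Y|$, and $m\ll n$. Large alphabets alone do not imply (1), even under uniform sampling (Scenario 2), so undersampling must be given a precise meaning.

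The first form below is the meaning used in [1], in the expectation step of its proof. The second allows that idealization to fail.

**Assumption 1.** The system is undersampled in at least one of the following senses.

1. *Exact form.* $\mathbb E\hat I_n=\log n$ and $\mathbb E\hat I_N=\log N$.
2. *Quantitative form.* $m\le n$, $N\ge65$, and for every $k\le N$, almost surely,
$$
\mathbb E[r_k\mid\mathcal F_{k-1}]\le q:=\frac{\log N}{30\sqrt m}.
$$

**Theorem 1.** *Under Assumption 1, for every $\rho\in(0,1)$, with probability at least $1-\rho$,*

$$
\hat I_{n+m}-\hat I_n\in\bigl(\log(m+n)-\log n\bigr)\pm\frac{\sqrt{2m\log\frac2\rho}\,\log(m+n)}{m+n}.
$$

The Appendix contains the proof. The exact form recovers [1, Theorem 1] for all $m$, $n$ and $\rho$. It forces every $r_k$ to vanish, so for $m\le n$ and $N\ge65$ it is a special case of the quantitative form. The latter allows on the order of $\sqrt m\log N$ expected repeats among the new observations.

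### 3.3 What Does the Proof Tell Us?

**Some hypotheses are unnecessary.** The proof uses neither independence, nor well-regulation, nor typicality of the old sample. In particular, each input may be chosen in light of earlier data, as it is in active learning.

**The two thresholds have separate causes.** By (3), a violation from above requires a large $U$, which reflects repeats in the old sample. A violation from below requires a large $V$, which reflects repeats by the new observations.

**The old sample may be held fixed.** This is the viewpoint of [1]. Under the quantitative form, (1) also holds conditionally on any old sample that is typical in the sense that $|\hat I_n-\mathbb E\hat I_n|\le2\log N/(3\sqrt m)$. We verify this after the proof.

## 4 Putting the Hypothesis to the Test

The following scenarios mark out the scope of Theorem 1. None is needed for its proof.

**Scenario 1: Enough Room.** Suppose the observations are independent, not necessarily identically distributed, and no input or output value ever has probability above $1/M$. For uniform marginals, $M=\min(|\mathcal X|,|\mathcal Y|)$. Then $\mathbb E[r_k\mid\mathcal F_{k-1}]\le2N/M$. Hence, for $m\le n$ and $N\ge65$, the band is valid at every level $\rho$ once

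$$
M\ge\frac{60N\sqrt m}{\log N}.
$$

**Scenario 2: Too Little Room.** Let the inputs be i.i.d. uniform on $M$ symbols, and let $\mathbf y=\mathbf x$. Take

$$
m\to\infty,\qquad n=m^2,\qquad M=\Bigl\lfloor\frac{n\sqrt m}{8\log N}\Bigr\rfloor.
$$

This system is well regulated, $m/n\to0$, $n/M\to0$, and $\hat I_n-\mathbb E\hat I_n\to0$ in probability. Nevertheless, the Appendix shows that the band with $\rho=0.1$ eventually fails with probability above $0.3$. Thus the theorem is false if "$\ll$" means only that a ratio tends to zero. Moreover, the value of $q$ in Assumption 1 cannot in general be increased by more than a constant factor.

**Scenario 3: Many Repeats.** On the way to (1), the authors of [1] assert that $\hat I_N$ lies within the same radius of its own mean, when the old sample is fixed and the new observations are independent. We bypass this step, but our bookkeeping also repairs it.

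Suppose that no input or output value occurs more than $N/3-m$ times in the old sample. Then the constant $d=2\log N/N$ is valid, and (2) gives exactly the radius in (1), centered at the conditional mean, for any distribution of the new observations. Without this restriction, that constant fails for every odd $N\ge3$, while $d=2\log(3N)/N$ always works.

## 5 Conclusion

The MIS band can be proved without a replacement analysis, a comparison of signs, or McDiarmid's inequality. Under the idealization used in [1], the statistic equals the center of the band almost surely. Under approximate undersampling, its distance from the center is controlled by repeats, and Markov's inequality gives the stated radius. When repeats are much more frequent, the band can fail and its center needs to be reconsidered.

## Appendix

We first prove Theorem 1, and then supply the calculations for Scenarios 2 and 3.

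### Proof of Theorem 1

**MIS test bound (exact form).** We always have $\hat I_k\le\hat H_k(\mathbf x)\le\log k$. For $k=n$ and $k=N$, the nonnegative variable $\log k-\hat I_k$ has mean zero, so it vanishes almost surely. Hence $\mathrm{MIS}=\log N-\log n$ with probability one. ∎

**MIS test bound (quantitative form).** We need one lemma.

**Lemma 1.** *For every $k\ge1$, $\ 0\le D_k-D_{k-1}\le2\log(1+5r_k)$.*

*Proof.* Let $a_x$, $b_y$ and $c_{xy}$ count the inputs, outputs and pairs among the first $k$ observations. By the definition of $\hat I_k$,

$$
D_k=\sum_xa_x\log a_x+\sum_yb_y\log b_y-\sum_{x,y}c_{xy}\log c_{xy}.
$$

If the $k$th input, output and pair have previously occurred $a$, $b$ and $c$ times, then

$$
D_k-D_{k-1}=g(a)+g(b)-g(c),\qquad g(j)=(j+1)\log(j+1)-j\log j.\tag{4}
$$

The function $g$ is increasing by convexity of $j\log j$, and $g(0)=0$. Since $c\le a$ and $a,b\le r_k$, the increment lies in $[0,2g(r_k)]$. Finally, for $j\ge1$,

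$$
e^{g(j)}=(j+1)(1+1/j)^j\le3(j+1)\le1+5j.\tag{5}
$$

This proves the lemma. ∎

Put $t=\sqrt{2m\log(2/\rho)}\,\log N$. Since $2\log2>1$, we have $t\ge\sqrt m\log N=30mq$. By Lemma 1, both $U$ and $V$ lie in $[0,2m\log(5N)]$. By (3), it therefore suffices to show that each exceeds $t$ with probability at most $\rho/2$, and we may assume $t\le2m\log(5N)$. Then

$$
\log\frac2\rho=\frac{t^2}{2m\log^2N}\le t\,\frac{\log(5N)}{\log^2N}\le\frac t3,\tag{6}
$$

because $\log(5N)/\log^2N$ is decreasing and is below $1/3$ at $N=65$.

Lemma 1 also gives

$$
\mathbb E\bigl[e^{(D_k-D_{k-1})/2}\mid\mathcal F_{k-1}\bigr]\le1+5q\le e^{5q}.
$$

Conditioning successively yields $\mathbb Ee^{V/2}\le e^{5mq}$ and $\mathbb Ee^{D_n/2}\le e^{5nq}$. As $m\le n$, Jensen's inequality gives $\mathbb Ee^{U/2}\le(\mathbb Ee^{D_n/2})^{m/n}\le e^{5mq}$. For $W=U$ and for $W=V$, Markov's inequality and (6) now give

$$
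P(W>t)\le e^{5mq-t/2}\le e^{-t/3}\le\frac\rho2.
$$

This proves Theorem 1. ∎

*Remark (fixed old sample).* Lemma 1 gives $\mathbb ED_n\le10nq$, so $\mathbb E\hat I_n\ge\log n-10q$. An old sample that is typical in the sense of Section 3.3 thus has $\hat I_n\ge\log n-30q$, which means $U\le30mq\le t$. The bound on $V$ holds unchanged conditionally on $\mathcal F_n$, and the conditional statement follows.

### Calculation for Scenario 2

Let $\mu=mn/M$. Then $\mu\ge8\sqrt m\log N\to\infty$, and $\mu>3t$ because $3\sqrt{2\log20}<8$. Since $\mathbf y=\mathbf x$, the increment (4) equals $g(r_k)$. From $g(1)=\log4$ and (5), we have $\log4\le g(j)\le j\log4$ for $j\ge1$.

As $\mathbb Er_k=(k-1)/M$, it follows that $\mathbb EU\le\mu\log2$. Markov's inequality gives $P(U\le\mu)\ge1-\log2$. Also $\mathbb E(\log n-\hat I_n)=\mathbb EU/m\le n/M\to0$, which proves the typicality claim.

Let $S$ be the number of distinct old inputs, and let $B$ count the new observations whose input occurs in the old sample. Then $V\ge B\log4$. Given $\mathcal F_n$, the variable $B$ is binomial with parameters $m$ and $S/M$. Since $S\le n$ and $\mathbb E(n-S)\le n^2/(2M)=o(n)$, we have $S/n\to1$ in probability. Chebyshev's inequality then gives $B/\mu\to1$ in probability.

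Because $\log4>4/3$, we conclude that $V-U\ge\mu/3>t$ with probability at least $1-\log2-o(1)$, which eventually exceeds $0.3$. By (3), the band fails on this event.

### Calculation for Scenario 3

The estimate does not depend on the order of the observations, so we may put the replaced observation last. Replacing it then changes $D_N$ only through the increment (4).

By (5), this increment lies in $[0,\log(3(a+1))+\log(3(b+1))]$. The upper endpoint is always at most $2\log(3N)$. Under the stated restriction, $a+1\le N/3$ and $b+1\le N/3$, so it is at most $2\log N$. Dividing by $N$ gives the two values of $d$.

For the counterexample, let $N=2h+1$ with $h\ge1$, and take $h$ copies each of $(0,1)$ and $(1,0)$. Changing the last observation from $(2,2)$ to $(0,0)$ changes $\hat I_N$ by $2g(h)/N$, the value found in [5]. This exceeds $2\log N/N$, since $e^{g(h)}\ge2(h+1)>N$.
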